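\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{WTNN estimation: a short proof of asymptotic normality\\ for Weibull-tailored neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lifetimes of maintained equipment can be described by a Weibull law whose scale and shape are computed from covariates by a neural network. For one such model, WTNN, Rives, Lopez and Bousquet state a central limit theorem for the maximum likelihood estimator under right censoring. This paper derives it from Taylor's formula and the ordinary law of large numbers and central limit theorem. No consistency theorem is needed: one inequality, valid on the whole parameter set, places every maximizer of the likelihood within $O_{\Pp}(n^{-1/2})$ of the true parameter. The original statement tacitly requires this parameter to be an interior point with invertible Fisher information. We prove it under exactly these two necessary conditions, without using its assumptions on the censoring rate, the sieve rate or the network heads. The argument also covers deterministic censoring and covariates that depend on past missions.
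\end{abstract}

\section{Introduction}

An operator who ranks the vehicles of a fleet before a mission relies on a lifetime model fitted to past records, some of them censored, and needs to know how accurate the fit is. Rives, Lopez and Bousquet \cite{RLB} model the time $T$ between two downtimes, given covariates $\bX$, by
\begin{equation}\label{eq:model}
T\mid\bX\ \sim\ \mathcal W\bigl(\eta(\theta,\bX),\beta(\theta,\bX)\bigr),
\end{equation}
where the Weibull scale $\eta$ and shape $\beta$ are the two outputs of a neural network with parameter $\theta$. Their main theoretical result \cite[Theorem~1]{RLB} is the asymptotic normality of the maximum likelihood estimator (MLE). Its proof goes through layer-by-layer derivative bounds, bracketing numbers, a Glivenko--Cantelli theorem, a consistency theorem, a second uniform law for the Hessian and a Lindeberg condition.

General likelihood theory offers shorter routes. The simplest one we know that applies here goes back to Wald and Cram\'er and is presented by Newey and McFadden \cite[Theorems~2.5 and~3.3]{NM}; see also \cite[Chapter~5]{vdV}. It has two stages. A uniform law of large numbers (LLN) for the log-likelihood gives consistency, and then a uniform LLN for the Hessian allows the score equation to be linearized. Convexity removes the first stage \cite{HP}, but a network loss is not convex. For non-convex losses, the deterministic inequalities of \cite{Kuchi} produce a well-behaved stationary point, which need not be the global optimum. Yoshida's simplified quasi-likelihood analysis \cite{Yoshida} treats the global optimum and also gives convergence of moments, at the cost of a large deviation inequality.

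This article makes two contributions. The first is a proof in which the consistency stage disappears. The parameter set of WTNN is convex and the network is smooth on all of it. The difference between the empirical and the expected loss can therefore be expanded around the true parameter $\theta_0$ at any distance, with a remainder that is uniformly small compared with $\|\theta-\theta_0\|^2$. Since the expected loss grows quadratically, the rate $n^{-1/2}$ follows in one line. The ingredients have precedents. Locating a perturbed minimizer by quadratic growth is a standard device in optimization, usually applied in a neighbourhood of the solution \cite[Proposition~4.32]{BS}, \cite{Shapiro}, and is the closest earlier idea. Global quadratic growth is condition [S2] of \cite{Yoshida}. Comparing random losses through their first two derivatives is the viewpoint of \cite{Geyer,MBM}.

The second contribution is to check that nothing is lost. The statement in \cite{RLB} inverts the Fisher information, and its proof sets the score to zero, as at an interior point. Under that paper's hypotheses, the conclusion turns out to hold if and only if the information is invertible and $\theta_0$ is interior. Invertibility is presented in \cite[Proposition~4]{RLB} as a consequence of the other hypotheses; we show by an example that it is not. We also explain why the sieve of growing networks used in \cite{RLB} adds no further valid case.

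Section~\ref{sec:data} fixes the notations and Section~\ref{sec:model} states the results. Section~\ref{sec:discussion} compares the proofs. The theorem is proved in Appendix~\ref{app:proofs}. The Supplementary Material (Appendix~\ref{app:supp}) concerns only its scope and is not used in its proof.

\section{Notations and data}\label{sec:data}

\paragraph{Missions.}
The missions of the whole fleet are listed in one sequence $k=1,\dots,n$. Mission $k$ has covariates $\bX_k\in\chi\subset\R^d$, an allotted time $Y_k\in(0,\infty]$ and a duration $T_k$. One observes $\bX_k$ and
\[
Z_k=\min(T_k,Y_k),\qquad \delta_k=\mathbf 1_{\{T_k\le Y_k\}}.
\]
Given $(\bX_k,Y_k)$ and the earlier missions, $T_k$ follows \eqref{eq:model} with $\theta=\theta_0$. The survival function and the density of \eqref{eq:model} at $\bX=x$ are written
\[
S_{\theta,x}(t)=\exp\bigl\{-(t/\eta(\theta,x))^{\beta(\theta,x)}\bigr\},\qquad f_{\theta,x}=-S_{\theta,x}'.
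\]

\paragraph{Design.}
Unless otherwise stated, the missions are i.i.d., as in the proof given in \cite{RLB}, and $Q$ is the law of $(\bX_k,Y_k)$. More generally, and in the spirit of \cite{Jennrich}, the design is called \emph{stable} if, for some probability $Q$,
\begin{equation}\label{eq:stable}
\frac1n\sum_{k=1}^n\psi(\bX_k,Y_k)\xrightarrow{\Pp}\int\psi\,dQ
\qquad\text{for all bounded continuous $\psi$ on }\chi\times(0,\infty].
\end{equation}
This allows deterministic censoring times and covariates that depend on a vehicle's history. Symbols without the index $k$ refer to a generic mission with $(\bX,Y)\sim Q$.

\paragraph{Conventions.}
The symbol $\|\cdot\|$ is the Euclidean or the operator norm, $\nabla$ is the gradient in $\theta$, and $C$ is a finite constant that may change from line to line.

\section{Modeling and estimation}\label{sec:model}

\subsection{Likelihood-based loss function}

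With $\eta=\eta(\theta,\bX)$ and $\beta=\beta(\theta,\bX)$, the negative log-likelihood of one mission is
\begin{equation}\label{eq:loss}
g(\theta)=(Z/\eta)^\beta-\delta\bigl\{\log\beta-\beta\log\eta+(\beta-1)\log Z\bigr\}.
\end{equation}
The MLE $\hat\theta_n$ is any measurable minimizer of $L_n=\sum_{k\le n}g_k$ over the parameter set $\Theta_n$ described below. The Kullback--Leibler risk and the unit Fisher information are
\[
K(\theta)=\E\bigl[g(\theta)-g(\theta_0)\bigr],\qquad
I(\theta_0)=\E\bigl[\nabla g(\theta_0)\nabla g(\theta_0)^\top\bigr].
\]
The parameter $\theta_0$ is \emph{identifiable} if no other parameter gives $(\bX,Z,\delta)$ the same law.

\subsection{Networks and assumptions}

The network is feedforward, has $L$ hidden layers, and $\theta$ collects its weight matrices $\bW_\ell$ and biases $b_\ell$. Its output activations enforce
\[
\eta\ge\eta_{\min}>0,\qquad 0<\beta_{\min}\le\beta\le\beta_{\max}<\infty .
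\]
Following \cite{RLB}, the architecture may grow with $n$. The parameter sets $\Theta_n\subset\R^{p_n}$ are then nested, a smaller parameter vector being completed by zeros, and $\Theta_\infty=\bigcup_n\Theta_n$. We keep Assumptions 2 to 4 of \cite{RLB}, the first in a slightly more general form.

\begin{assumption}[Parameter space]\label{as:param}
Each $\Theta_n$ is a compact convex subset, determined by the architecture, of $\{\theta:\ \|\bW_\ell\|_F\le R,\ \|b_\ell\|\le R\text{ for all }\ell\}$, where $R>1$ and $\|\cdot\|_F$ is the Frobenius norm.
\end{assumption}

\begin{assumption}[Input space]\label{as:input}
The covariates lie in $\chi=[-\Delta,\Delta]^d$ for some $\Delta>0$.
\end{assumption}

\begin{assumption}[Activation functions]\label{as:act}
Every activation is $C^2$, with bounded first and second derivatives.
\end{assumption}

\noindent Assumption~\ref{as:param} covers the full product of balls, with or without sign constraints on the weights. Assumption~\ref{as:act} concerns all the nonlinearities of the network, as the smoothness asserted in \cite[Proposition~3]{RLB} requires. It holds for the softplus and sigmoid heads introduced there just before the theorem. It does not hold for the indicator mask of the preliminary architecture of \cite{RLB}, which can make the likelihood discontinuous.

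\subsection{Asymptotic normality}

Call $\theta_0$ \emph{regular} if, for all large $n$, it is interior to $\Theta_n$ and the matrix $I(\theta_0)$ of the $n$th network is invertible.

\begin{theorem}[CLT for the MLE]\label{thm:clt}
Let Assumptions~\ref{as:param} to~\ref{as:act} hold and let $\theta_0\in\Theta_\infty$ be identifiable. If $\theta_0$ is regular, then
\begin{equation}\label{eq:clt}
\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N\bigl(0,I(\theta_0)^{-1}\bigr).
\end{equation}
If $\theta_0$ is not regular, then \eqref{eq:clt} is either undefined or false.
\end{theorem}

\noindent Theorem~\ref{thm:clt} thus contains every case in which \cite[Theorem~1]{RLB} is true. Assumptions 5, 6 and 7 of \cite{RLB}, on the number of censored observations, the sieve rate and the heads, are not needed.

Relabelling the neurons of a layer does not change a network's outputs, so strict identifiability is rare unless $\Theta_n$ breaks this symmetry. The same proof handles this point, as well as designs that are not i.i.d.

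\begin{corollary}[Stable designs and relabelling]\label{cor:ext}
\leavevmode
\begin{enumerate}
\item[(a)] Theorem~\ref{thm:clt} holds for every stable design.
\item[(b)] Suppose that the sets $\Theta_n$ are invariant under relabelling and that $\theta_0$ is regular, but identifiable only up to relabelling. Then \eqref{eq:clt} holds for the relabelling of $\hat\theta_n$ closest to $\theta_0$.
\end{enumerate}
\end{corollary}

\subsection{Scope of the statement}

One might hope to derive invertibility from Assumption~7 of \cite{RLB}. That assumption reads
\begin{equation}\label{eq:heads}
\langle W_\beta,W_\eta\rangle<\|W_\beta\|\,\|W_\eta\|,\qquad \operatorname{Cov}[\bH(\bX)]\succ0,
\end{equation}
where $W_\beta,W_\eta$ are the weights of the two heads and $\bH$ is the last shared layer. The next result gives the correct criterion and shows that \eqref{eq:heads} does not imply it.

\begin{proposition}[Fisher information]\label{prop:fisher}
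\leavevmode
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:param} to~\ref{as:act}, $I(\theta_0)$ is singular if and only if some $v\ne0$ satisfies $v^\top\nabla\eta(\theta_0,\bX)=v^\top\nabla\beta(\theta_0,\bX)=0$ almost surely.
\item[(b)] There is a model satisfying Assumptions 2 to 7 of \cite{RLB} in which $\theta_0$ is interior and identifiable, and $I(\theta_0)$ is singular.
\end{enumerate}
\end{proposition}

Next consider the sieve. A neuron that $\theta_0$ does not use has a bias with no effect on the outputs. This contradicts both the identifiability of an interior $\theta_0$ and the invertibility of $I(\theta_0)$, so the statement itself forces the architecture to stop growing (Step~0 of the proof). One could read \eqref{eq:clt} differently, as a normal approximation around a moving target $\theta_{0,n}\in\Theta_n$ with $p_n\to\infty$. That version fails for the softplus architectures recommended in \cite[Proposition~5]{RLB}, which satisfy the sieve rate with first-layer width $m_1\asymp n^{1/6}/\sqrt{\log n}$ and depth $\lceil(\log n)^\tau\rceil$, $0<\tau<1$.

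\begin{proposition}[Diverging width]\label{prop:width}
Under Assumptions~\ref{as:param} to~\ref{as:act}, take softplus hidden layers, with $2\le L=O(\log n)$ and $m_1\ge n^a$ for some $a>0$ and all large $n$. Let $\theta_{0,n}\in\Theta_n$ be any parameters whose information matrices $I_n$ are invertible. There are unit vectors $v_n$ such that, whatever the data,
\[
\frac{\sqrt n\;v_n^\top(\hat\theta_n-\theta_{0,n})}{(v_n^\top I_n^{-1}v_n)^{1/2}}\longrightarrow0 .
\]
In particular, this ratio does not tend to $\mathcal N(0,1)$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:compare} lists what each proof uses for i.i.d.\ missions. Relative to the two-stage route, the uniform LLN for the loss and the consistency theorem are replaced by the elementary inequalities \eqref{eq:growth} and \eqref{eq:basic}. Consistency comes out as a by-product, with its rate. The exchange requires a convex parameter set and an integrable bound on the Hessian over that whole set. General theorems avoid these requirements, but in WTNN they cost nothing, because the global bound is the same computation as the local one.

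\begin{table}[ht]
\centering
\caption{Ingredients of the three proofs, besides Taylor's formula and the information identities.}
\label{tab:compare}
\begin{tabular}{lccc}
\toprule
 & \cite{RLB} & Two-stage route \cite{NM} & This paper\\
\midrule
Derivative bounds by induction on layers & yes & no & no\\
Bracketing entropy & yes & no & no\\
Uniform LLN for the loss & yes & yes & no\\
Separate consistency theorem & yes & yes & no\\
Uniform LLN for the Hessian & yes & yes & yes\\
CLT for the score & yes & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

Proposition~\ref{prop:width} concerns the weights only. It leaves open a normal limit for smooth functionals of the fitted survival function in growing networks, which would be the natural result to seek for ranking vehicles.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof (Theorem~\ref{thm:clt})]
We may assume that $I(\theta_0)$ is invertible for large $n$, since \eqref{eq:clt} is otherwise undefined.

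\smallskip\noindent\textbf{Step 0 (reduction).}
If $\theta_0\in\Theta_{n_0}$, it has at most $p_{n_0}$ non-zero coordinates. In a network with more than $p_{n_0}$ hidden neurons, some neuron therefore has no non-zero outgoing weight, and its bias gives a zero row of $I(\theta_0)$. So the number of neurons is bounded, and $\Theta_n$ is a fixed set $\Theta\subset\R^p$ for large $n$. If $\theta_0$ is not interior to $\Theta$, convexity gives $v\neq0$ with $v^\top(\hat\theta_n-\theta_0)\ge0$, and \eqref{eq:clt} is false. From now on $\theta_0$ is interior.

\smallskip\noindent\textbf{Step 1 (rate).}
By Lemma~\ref{lem:risk} below, $K(\theta)/\|\theta-\theta_0\|^2$ is continuous and positive on $\Theta\setminus\{\theta_0\}$, and its lower limit at $\theta_0$ is half the least eigenvalue of $I(\theta_0)$. By compactness, there is $c>0$ such that
\begin{equation}\label{eq:growth}
K(\theta)\ge c\,\|\theta-\theta_0\|^2\qquad(\theta\in\Theta).
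\end{equation}
Put
\[
D_n=\frac{L_n}{n}-K,\qquad
\xi_n=\nabla D_n(\theta_0)=\frac1n\sum_{k=1}^n\nabla g_k(\theta_0),\qquad
\varepsilon_n=\sup_{\Theta}\|\nabla^2D_n\|.
\]
The scores are centered (Lemma~\ref{lem:risk}), so $\sqrt n\,\xi_n\xrightarrow{d}\mathcal N(0,I(\theta_0))$ by the ordinary CLT. Also $\varepsilon_n\xrightarrow{\Pp}0$ (Lemma~\ref{lem:hessian}). Let $h=\hat\theta_n-\theta_0$. Taylor's formula for $D_n$ on the segment $[\theta_0,\hat\theta_n]\subset\Theta$ gives
\begin{equation}\label{eq:basic}
0\ \ge\ \frac{L_n(\hat\theta_n)-L_n(\theta_0)}{n}
\ =\ K(\hat\theta_n)+D_n(\hat\theta_n)-D_n(\theta_0)
\ \ge\ \Bigl(c-\frac{\varepsilon_n}{2}\Bigr)\|h\|^2-\|\xi_n\|\,\|h\|.
\end{equation}
Hence $\|h\|\le2\|\xi_n\|/c$ whenever $\varepsilon_n\le c$, and $h=O_{\Pp}(n^{-1/2})$.

\smallskip\noindent\textbf{Step 2 (limit law).}
With probability tending to one, $\hat\theta_n$ is therefore interior, and then
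\[
0=\nabla K(\hat\theta_n)+\nabla D_n(\hat\theta_n)
=\bigl\{I(\theta_0)h+o(\|h\|)\bigr\}+\bigl\{\xi_n+O(\varepsilon_n\|h\|)\bigr\}.
\]
Thus $\sqrt n\,h=-I(\theta_0)^{-1}\sqrt n\,\xi_n+o_{\Pp}(1)$, which yields \eqref{eq:clt}.
\end{proof}

\begin{lemma}[Moments and risk]\label{lem:risk}
The suprema over $\Theta$ of $|g|$, $\|\nabla g\|$ and $\|\nabla^2g\|$ have finite moments of all orders, and $K$ is $C^2$ with $\nabla^2K=\E\nabla^2g$. Moreover $\nabla K(\theta_0)=\E\nabla g(\theta_0)=0$, $\nabla^2K(\theta_0)=I(\theta_0)$, and $K>0$ on $\Theta\setminus\{\theta_0\}$.
\end{lemma}

\begin{proof}[Proof (Lemma~\ref{lem:risk})]
Let $\theta$ range over a compact neighbourhood of $\Theta$ and $x$ over $\chi$. As compositions of $C^2$ maps, $\eta$ and $\beta$ are bounded there together with their first two derivatives; say $\eta\le\eta_{\max}$. By \eqref{eq:loss}, $g$ and its first two derivatives are linear combinations, with bounded coefficients, of $1$, $\delta\log Z$ and $Z^\beta(\log Z)^j$, $j=0,1,2$. Since $Z\le T$ and $\delta\log Z=\delta\log T$,
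\[
|g|+\|\nabla g\|+\|\nabla^2g\|\le F(T),\qquad F(t)=C\bigl(1+|\log t|+t^{\beta_{\max}+2}\bigr).
\]
Likewise
\[
f_{\theta,x}(t)\le\bar f(t)=C\bigl(t^{\beta_{\min}-1}+t^{\beta_{\max}-1}\bigr)\exp\bigl\{-(t/\eta_{\max})^{\beta_{\min}}\bigr\},
\]
and $\int_0^\infty F^m\bar f<\infty$ for every $m\ge0$. This gives the moments and allows $K$ to be differentiated twice under the expectation.

With $U=g(\theta)-g(\theta_0)$, we have
\[
\E\bigl[e^{-U}\mid\bX=x,\,Y=y\bigr]=\int_0^yf_{\theta,x}(t)\,dt+S_{\theta,x}(y)=1 .
\]
The first two $\theta$-derivatives of the integrand are bounded by $(F+F^2)\bar f$. Differentiating at $\theta_0$ therefore gives the usual information identities
\begin{equation}\label{eq:bartlett}
\E[\nabla g(\theta_0)\mid\bX,Y]=0,\qquad \E\nabla^2g(\theta_0)=I(\theta_0).
\end{equation}
Finally, $K(\theta)=\E[e^{-U}-1+U]$ is positive unless $U=0$ almost surely, in which case $\theta=\theta_0$ by identifiability.
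\end{proof}

\begin{lemma}[Uniform LLN for the Hessian]\label{lem:hessian}
$\varepsilon_n\xrightarrow{\Pp}0$.
\end{lemma}

\begin{proof}[Proof (Lemma~\ref{lem:hessian})]
This is the classical finite-net argument \cite{Jennrich}. Let $\omega(r)$ be the maximum of $\|\nabla^2g(\theta)-\nabla^2g(\theta')\|$ over $\theta,\theta'\in\Theta$ at distance at most $r$. By uniform continuity and dominated convergence, $\E\,\omega(r)\to0$ as $r\to0$. If $\Theta^r$ is a finite $r$-net of $\Theta$, the ordinary LLN gives
\[
\varepsilon_n\le\max_{\Theta^r}\|\nabla^2D_n\|+\frac1n\sum_{k=1}^n\omega_k(r)+\E\,\omega(r)\ \xrightarrow{\Pp}\ 2\,\E\,\omega(r).\qedhere
\]
\end{proof}

\noindent This completes the proof of Theorem~\ref{thm:clt}.

\begin{proof}[Proof (Corollary~\ref{cor:ext})]
(a) Independence was used only in the LLN of Lemma~\ref{lem:hessian} and in the CLT for $\xi_n$. Let $\varphi(\bX,Z,\delta)$ be $\omega(r)$, an entry of $\nabla^2g(\theta)$, or an entry of $\nabla g(\theta_0)\nabla g(\theta_0)^\top$. It is continuous in its first two arguments and bounded by $CF(T)^2$. By dominated convergence,
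\[
\bar\varphi(x,y)=\int_0^\infty\varphi\bigl(x,\min(t,y),\mathbf 1_{\{t\le y\}}\bigr)f_{\theta_0,x}(t)\,dt
\]
is bounded and continuous. Let $\mathcal G_k$ be generated by the first $k$ missions and $(\bX_{k+1},Y_{k+1})$. The variables $\varphi(\bX_k,Z_k,\delta_k)-\bar\varphi(\bX_k,Y_k)$ are martingale differences with bounded variances, so their average tends to $0$ in $L^2$. With \eqref{eq:stable}, this proves the LLN for $\varphi$.

The martingale CLT \cite[Corollary~3.1]{HH} implies the following: if real martingale differences $M_k$ satisfy $\sup_k\E|M_k|^3<\infty$ and $n^{-1}\sum_{k\le n}\E[M_k^2\mid\mathcal G_{k-1}]\xrightarrow{\Pp}V$, a constant, then $n^{-1/2}\sum_{k\le n}M_k\xrightarrow{d}\mathcal N(0,V)$. By \eqref{eq:bartlett}, the bound $\int F^3\bar f<\infty$ and \eqref{eq:stable}, this applies to $M_k=v^\top\nabla g_k(\theta_0)$ with $V=v^\top I(\theta_0)v$, for every $v$. Hence $\sqrt n\,\xi_n\xrightarrow{d}\mathcal N(0,I(\theta_0))$.

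(b) Step~0 does not use identifiability. The relabellings $\pi$ form a finite group of isometries preserving $\Theta$ and $L_n$. The set
\[
\Theta'=\{\theta\in\Theta:\ \|\theta-\theta_0\|\le\|\theta-\pi\theta_0\|\text{ for all }\pi\}
\]
is compact and convex. It has $\theta_0$ as an interior point and contains no other relabelling of $\theta_0$. The relabelling of $\hat\theta_n$ closest to $\theta_0$ lies in $\Theta'$ and minimizes $L_n$ there. Apply Steps 1 and 2 to $\Theta'$.
\end{proof}

\section{Supplementary Material}\label{app:supp}

Both propositions use the following form of the score. With $s=(Z/\eta)^\beta$, differentiating \eqref{eq:loss} in a direction $v$ gives
\begin{equation}\label{eq:score}
v^\top\nabla g=\frac{(s-\delta)\log s-\delta}{\beta}\;v^\top\nabla\beta\;-\;\frac{\beta\,(s-\delta)}{\eta}\;v^\top\nabla\eta .
\end{equation}

\subsection{Invertibility of the Fisher information}

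\begin{proof}[Proof (Proposition~\ref{prop:fisher})]
(a) We have $v^\top I(\theta_0)v=\E[(v^\top\nabla g(\theta_0))^2]$. Given $(\bX,Y)$ and $\delta=1$, the variable $s$ has a positive density on an interval $(0,s_0)$. On that interval $(s-1)\log s-1$ and $s-1$ are linearly independent. The claim follows from \eqref{eq:score}.

(b) \textbf{The model.} Take $d=2$, $R=4$ and $Y=1$. Let $\bX=(0,1)$ with probability $1/2$, and otherwise let $\bX$ be uniform on the segment $\{(u,0):0\le u\le1/4\}$. Write $\lambda(t)=1/(1+e^{-t})$. Choose a smooth $\kappa:\R\to[0,1]$, supported in $[5,7]$ and equal to $1$ only at $6$, and set
\[
\sigma(t)=\int_{-\infty}^t\lambda(u)\,(1-\kappa(u))\,du .
\]
This activation satisfies Assumption~\ref{as:act}, is strictly increasing, equals softplus on $(-\infty,5]$, and has $\sigma'(6)=0$. The network has two hidden neurons $H_j=\sigma(w_jx_1+w_j'x_2+b_j)$ and outputs
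\[
\beta=\beta_{\min}+(\beta_{\max}-\beta_{\min})\lambda(o_1),\qquad
\eta=\eta_{\min}+\log(1+e^{o_2}),\qquad o=A\bH+e,
\]
where $\beta_{\min}<\beta_{\max}$, the rows of $A$ are $W_\beta$ and $W_\eta$, and $e\in\R^2$ is the output bias. Let $\Theta$ be the full product of balls. Define the interior point $\theta_0$ by
\[
(w_1,w_1',b_1)=(1,3,3),\quad (w_2,w_2',b_2)=(1,1,0),\quad
A_0=\begin{pmatrix}1&2\\-1&-1\end{pmatrix},\quad e=0,
\]
and denote its hidden layer by $\bH^0$.

On the segment, the derivatives of $H_1^0$ and $H_2^0$ are $\lambda(u+3)$ and $\lambda(u)$. As meromorphic functions, these have poles on the lines $\operatorname{Re}u=-3$ and $\operatorname{Re}u=0$ respectively, spaced by $2\pi$. So $1,H_1^0,H_2^0$ are linearly independent, and \eqref{eq:heads} holds. Assumptions 5 and 6 of \cite{RLB} hold because at most $n$ observations are censored and the architecture is fixed.

\smallskip\noindent\textbf{Singularity.} At $\theta_0$, the derivative $\partial H_1/\partial w_1'=x_2\,\sigma'(x_1+3x_2+3)$ vanishes on the support of $\bX$. By (a), $I(\theta_0)$ is singular.

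\smallskip\noindent\textbf{Identifiability.} We compare poles, as in \cite{Fefferman,Fukumizu}. Let $\theta\in\Theta$ give the same law as $\theta_0$. A Weibull density on $(0,1)$ determines its parameters, so $A\bH+e=A_0\bH^0$ on the support of $\bX$. Since $A_0$ is injective, on the segment the span of $1,H_1,H_2$ contains that of $1,H_1^0,H_2^0$, and the two are equal by dimension. As $|w_ju+b_j|\le5$ there, differentiation gives
\[
w_j\lambda(w_ju+b_j)=\alpha_j\lambda(u+3)+\gamma_j\lambda(u),\qquad w_j\ne0,
\]
for some constants $\alpha_j,\gamma_j$. This identity extends to complex $u$. The poles of the left side lie on one vertical line and are spaced by $2\pi/|w_j|$. Hence exactly one of $\alpha_j,\gamma_j$ is non-zero, and $|w_j|=1$. Letting $u\to-\infty$ gives $w_j=1$, and then $b_j\in\{3,0\}$. After swapping the neurons if necessary, $\bH=\bH^0$ on the segment, so $A=A_0$ and $e=0$. It follows that $\bH=\bH^0$ at $(0,1)$ too, which determines $w_1'$ and $w_2'$ because $\sigma$ is injective.

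Thus $\theta_0$ is identifiable up to the swap, and strictly identifiable in $\Theta\cap\{b_1\ge b_2\}$. For strict identifiability in the full product of balls, delete the second neuron. Then $A_0=(1,-1)^\top$ is still injective, \eqref{eq:heads} still holds, and the same argument applies.
\end{proof}

\subsection{Networks of diverging width}

\begin{proof}[Proof (Proposition~\ref{prop:width})]
We bound an eigenvalue by polynomial approximation, a classical method for analytic kernels \cite{LR}. Constants do not depend on $n$.

At $\theta_{0,n}$, write the first-layer neurons as $\sigma(w_j^\top x+b_j)$, $j\le m_1$, where $\sigma$ is softplus. For $x\in\chi$, their arguments lie in the fixed interval $J=\{t:|t|\le R(1+\Delta\sqrt d)\}$. Bernstein's theorem \cite[Theorem~8.2]{Trefethen} states that a function analytic near a compact interval is uniformly approximated on it by polynomials $P_q$ of degree at most $q$, with error at most $C\varrho^q$ for some $\varrho<1$. Apply it to $\sigma$ on $J$, with $q$ the largest integer such that $(q+1)^d<m_1$.

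The $m_1$ polynomials $P_q(w_j^\top x+b_j)$ lie in a space of dimension at most $(q+1)^d$, so they satisfy a linear relation with a unit coefficient vector $u$. Therefore
\[
G(x)=\sum_{j\le m_1}u_j\,\sigma(w_j^\top x+b_j)\qquad\text{satisfies}\qquad \sup_\chi|G|\le C\sqrt{m_1}\,\varrho^q .
\]
Fix a neuron of the second layer, with bias $b$. Let $v_n$ equal $u$ on its incoming weights and $0$ elsewhere. Then $v_n^\top\nabla\eta=G\,\partial_b\eta$ and $v_n^\top\nabla\beta=G\,\partial_b\beta$. The weight matrices have norm at most $R$ and $|\sigma'|\le1$, so $|\partial_b\eta|+|\partial_b\beta|\le CR^L$.

Under $\theta_{0,n}$, the variable $s$ is at most the standard exponential variable $(T/\eta)^\beta$, with equality if $\delta=1$. The two coefficients in \eqref{eq:score} are thus bounded in $L^2$. Since $n^a\le m_1\le(q+2)^d$ and $R^{2L}=n^{O(1)}$,
\[
v_n^\top I_nv_n\le CR^{2L}(q+2)^d\varrho^{2q}=o(1/n).
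\]
Finally, $|v_n^\top(\hat\theta_n-\theta_{0,n})|\le2R$, and $(v_n^\top I_nv_n)(v_n^\top I_n^{-1}v_n)\ge1$ by the Cauchy--Schwarz inequality. The ratio in the statement is therefore at most $2R\,(n\,v_n^\top I_nv_n)^{1/2}$ in absolute value, which tends to $0$.
\end{proof}

\end{document}
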